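# Optimal rates for kernel estimators of derivatives of a multivariate density when only some of its derivatives are bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbb R^d$ with finitely many prescribed mixed directional derivatives bounded in $L_t$. For densities with a fixed, sufficiently large bounded support, we determine which derivatives of $f$ can be estimated uniformly consistently, and the minimax orders of the mean squared error and of the uniform error. The logarithmic factors are exact for $1<t<\infty$. With no condition on the support we determine the power of $n$, apart from a borderline case when $t=1$ or $\infty$. It turns out that a bound on one derivative of order $r>d/t$, taken along $r$ directions, gives the same mean square rate for $f$ as bounds on all derivatives of order $r$ if and only if every nonzero proper subspace $E$ contains fewer than $r\dim E/d$ of the directions.

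## 1. Introduction

Singh (1977) showed that the derivatives of a univariate density can be estimated under a condition on one derivative $f^{(r)}$, where earlier work had imposed conditions on all derivatives up to that order. He closed by noting that his treatment of mixed partial derivatives (Singh (1976)) gave no explicit rate for the bias or the mean squared error.

On the line, an integrable function with a bounded $r$th derivative has bounded lower derivatives anyway. In several variables, bounds on some derivatives need not control the others. So one has to ask which derivatives must be bounded, and what rate a given list of bounds yields.

The answer can be unexpected. Consider all densities on the plane with

$$|\partial_1\partial_2(\partial_1+\partial_2)f|\le 1. \tag{1.1}$$

Such a density may carry a bump $\varepsilon h^{1/2}\Phi(h^{3/2}x_1,x_2/h)$ with $h$ arbitrarily small. The class therefore satisfies no common Hölder condition of order above $1/2$, and every estimator of $\partial_2f$ has infinite maximum risk. Yet $f(x)$ can be estimated with mean squared error (MSE) $O(n^{-3/4})$, uniformly in $f$ and $x$. This is the optimal rate for densities with three bounded derivatives.

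Section 3 treats an arbitrary finite list of mixed directional derivatives bounded in $L_t$. For bounded support, Theorem 3.1 gives the minimax rates, with the exact logarithmic factor when $1<t<\infty$. For ordinary partial derivatives these rates can be read from the point where a ray leaves a Newton polyhedron. Theorem 3.2 gives the power of $n$ with no condition on the support, except in a borderline case with $t=1$ or $\infty$.

Section 4 asks when a single operator is enough. Suppose that $d\ge2$, that $f$ itself is estimated, and that the operator applied to $f$ is bounded. A product of $r$ directional derivatives in general position then gives the classical rate exactly when $r>d$. The operator $\partial_1^r+\dots+\partial_d^r$, with $r\ge3$ odd, gives it exactly when $r>d^2/2$.

The observations $X_1,\dots,X_n$ are independent with density $f$. We write $\|\cdot\|_t$ for the $L_t(\mathbb R^d)$ norm, $\|\cdot\|$ for the supremum norm, and $t'$ for the exponent conjugate to $t\in[1,\infty]$. For vectors, $|\cdot|$ is the maximum norm, inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Derivatives are distributional. Positive constants $c,C$ depend only on the class and on the derivative being estimated.

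## 2. Known results

The classical exponent for smoothness $r$ and a derivative of order $p$ is

$$\gamma_0=\frac{2(r-p-d/t)}{2(r-d/t)+d},\qquad r>p+d/t. \tag{2.1}$$

**Theorem 2.1** (Singh (1977)). *If $d=1$, $f$ is bounded and $f^{(r)}\in L_t$, there is a kernel estimator of $f^{(p)}$ whose MSE is $O(n^{-\gamma_0})$ uniformly on the line.*

**Theorem 2.2** (Stone (1980)). *If all partial derivatives of order at most $r$ are bounded near $x$, the optimal rate for a partial derivative of order $p<r$ at $x$ is $n^{-(r-p)/(2r+d)}$.*

Wahba (1975) treated $d=1$, $p=0$ under an $L_t$ condition. Anisotropic classes, which restrict smoothness along each axis, are studied by Lepski (2013, 2016). Dominating mixed smoothness is studied, for integrated losses, by Lin (2000) and by Cleanthous, Georgiadis and Porcu (2019). Each of these works concerns a particular pattern of derivatives. We know of no earlier minimax result for an arbitrary pattern of directional derivatives.

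Several ideas below are borrowed. The reduction of a linear estimation problem to a norm inequality is due to Donoho and Liu (1991) and Donoho and Low (1992). Newton polyhedra are classical in inequalities between partial derivatives (Besov, Il'in and Nikol'skii (1978)). For coordinate directions, dyadic block estimates of the kind in Lemma 3.2, and the counting of blocks near the solution set of a linear program, come from work of Temlyakov, Galeev and Dũng; see Dũng, Temlyakov and Ullrich (2018). Our set $\mathcal T$ is, up to sign, the Bergman fan of the directions (Ardila and Klivans (2006)).

We use the following two theorems.

**Theorem 2.3** (Pinelis (1994)). *For independent centered variables $\xi_j$ and $q\ge2$, with $C$ absolute,*

$$\Big(E\Big|\sum\xi_j\Big|^q\Big)^{1/q}\le C\Big(q\sum E\xi_j^2\Big)^{1/2}+Cq\Big(\sum E|\xi_j|^q\Big)^{1/q}.$$

**Theorem 2.4** (Littman (1963)). *If a smooth hypersurface has at least $l$ nonzero principal curvatures at every point, the Fourier transform of a smooth compactly supported density on it is $O(|x|^{-l/2})$.*

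We also use Le Cam's two-point bound (Tsybakov (2009), Chapter 2). If $\int(f_2-f_1)^2/f_1\le C/n$, or if $\|f_2-f_1\|_1\le1/n$, then every estimator of a real parameter has MSE, at $f_1$ or at $f_2$, at least $c$ times the squared difference of its two values.

## 3. Kernel estimators of mixed derivatives and their rates of convergence

Fix nonzero vectors $v_1,\dots,v_m$ spanning $\mathbb R^d$. For a multi-index $\alpha$ put $D^\alpha=\prod_i(v_i\cdot\nabla)^{\alpha_i}$. Let $A$ be a finite nonempty set of nonzero multi-indices, and let $L>0$. For $R\le\infty$, let $\mathcal F_R$ consist of the densities that vanish for $|x|>R$ and satisfy

$$\|D^\alpha f\|_t\le L,\qquad \alpha\in A.$$

Call $A$ a *lower set* if $0\ne\alpha'\le\alpha\in A$ implies $\alpha'\in A$. For a fixed multi-index $\beta$, the two risks are

$$\mathcal R_n=\inf_T\sup_f\|E(T-D^\beta f)^2\|,\qquad \mathcal U_n=\inf_T\sup_fE\|T-D^\beta f\|.$$

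The infima are over all estimators. The suprema are over the members of the class for which $D^\beta f$ is continuous. Whenever we give an upper bound, the proof shows that all members have this property.

**Windows.** Call $I\subset\{1,\dots,m\}$ a *basis* if $(v_j)_{j\in I}$ is a basis of $\mathbb R^d$, and then write $v_i=\sum_{j\in I}c_{ij}v_j$. Let $\mathcal T$ be the set of $s\in\mathbb R^m$ such that, for some basis $I$,

$$s_i=\max\{s_j:j\in I,\ c_{ij}\ne0\},\qquad i=1,\dots,m. \tag{3.1}$$

The coordinates $s_j$, $j\in I$, are free. Thus $\mathcal T$ is a finite union of polyhedral cones, and it is invariant under adding multiples of $\mathbf 1$. Put $\mathcal T_+=\{s\in\mathcal T:s\ge0\}$, and define on $\mathbb R^m$ the Lipschitz functions

$$a(s)=\max_{\alpha\in A}\alpha\cdot s,\qquad \rho(s)=\min_{J\text{ a basis}}\ \sum_{j\in J}s_j .$$

Under (3.1) the minimum is attained at $I$, because the determinant of $(c_{ij})_{i\in J,j\in I}$ has a nonzero term.

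Let $T_s$ be the matrix with columns $2^{-s_j}v_j$, $j\in I$, and let $Z_s=T_s[-1,1]^d$ be the corresponding window. Then

$$\operatorname{vol}Z_s\asymp2^{-\rho(s)},\qquad |T_s^{-1}v_i|\asymp2^{s_i}. \tag{3.2}$$

So differentiating a bump on $Z_s$ along $v_i$ costs a factor $2^{s_i}$. Put $w_s(x)=(1+|T_s^{-1}x|)^{-2d}$.

Fix a smooth compactly supported density $f_0$ with $\|D^\alpha f_0\|_t\le L/2$ for $\alpha\in A$, equal to a positive constant within distance 1 of every $Z_s$, $s\in\mathcal T_+$. A sufficiently wide dilate of a flat-topped density will do. Let $f_0$ vanish for $|x|>R_0$.

**The estimators.** Let $\eta$ be smooth, even, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Put $\eta_j(y)=\eta(2^{-j}y)-\eta(2^{1-j}y)$ and

$$\chi_s(\xi)=\prod_{i=1}^m\eta_{s_i}(v_i\cdot\xi).$$

We use two partitions of unity. In the *full* partition, $s$ ranges over $\mathbb Z^m$. In the *truncated* partition, $s\ge0$ and $\eta_0$ is replaced by $\eta$. Let $\mathcal S$ and $\mathcal S_+$ be the respective sets of $s$ with $\chi_s\not\equiv0$, and let $\phi_s$ be the inverse Fourier transform of $\chi_s$.

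In both cases $\sum\chi_s=1$ almost everywhere. Since the Fourier transform of $f$ is bounded, $\sum\phi_s*f=f$ as distributions. For a finite set $S$ of indices, we estimate $D^\beta f$ by $D^\beta\hat f_S$, where

$$\hat f_S(x)=\frac1n\sum_{j=1}^n\ \sum_{s\in S}\phi_s(x-X_j). \tag{3.3}$$

**Lemma 3.1.** *Each $s\in\mathcal S$ (respectively $\mathcal S_+$) is within distance $C$ of a point $\bar s\in\mathcal T$ (respectively $\mathcal T_+$), whose matrix we take as $T_s$. Thus (3.2) holds for $s$. Let $\alpha$ be a fixed multi-index, with $\alpha_i=0$ whenever $s_i=0$ if the partition is the truncated one. Then $D^\beta\phi_s=D^\alpha\mu_s$ for a Schwartz function $\mu_s$ satisfying*

$$|\mu_s|\le C\,2^{(\beta-\alpha)\cdot s+\rho(s)}w_s. \tag{3.4}$$

**Proof.** Choose a basis $I$ attaining $\rho(s)$, and let $\bar s_i$ be the right side of (3.1). If $c_{ij}\ne0$, replacing $j$ by $i$ gives a basis, so $s_i\ge s_j$. Hence $s\ge\bar s$. At a point where $\chi_s\ne0$,

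$$2^{s_i-1}\le|v_i\cdot\xi|\le C2^{\bar s_i},$$

unless $s_i=0$ in the truncated partition, in which case $\bar s_i=0$. Hence $|s-\bar s|\le C$.

Let $\mu_s$ have Fourier transform $\chi_s(\xi)\prod_i(\sqrt{-1}\,v_i\cdot\xi)^{\beta_i-\alpha_i}$. This equals $2^{(\beta-\alpha)\cdot s}\prod_ih_i(2^{-s_i}v_i\cdot\xi)$, where the $h_i$ belong to a finite list of smooth functions supported in $[-2,2]$. In the variable $\zeta=T_s^\top\xi$, the arguments of the $h_i$ are linear forms with bounded coefficients, and they include the coordinates of $\zeta$. The product is therefore supported in $[-2,2]^d$, with derivatives of each order bounded uniformly in $s$. Fourier inversion gives (3.4). □

**Lemma 3.2.** *Let $s$ range over a subset of $\mathbb Z^m$, with matrices $T_s$ satisfying (3.2). For fixed $1\le q<\infty$ and all $c_s\ge0$,*

$$\Big\|\sum_sc_s2^{\rho(s)/q}w_s\Big\|_q\le C\Big(\sum_sc_s^q\Big)^{1/q}.$$

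**Proof.** Let $\omega_1,\dots,\omega_d$ be the singular values of $T_s^{-1}T_{s'}$. This matrix sends $T_{s'}^{-1}v_i$ to $T_s^{-1}v_i$, so some $\omega_j$ or $1/\omega_j$ is at least $c2^{|s-s'|}$. The set $T_s^{-1}(Z_s\cap Z_{s'})$ lies in a box with sides $C\min(1,\omega_j)$. Consequently

$$\frac{\operatorname{vol}(Z_s\cap Z_{s'})}{(\operatorname{vol}Z_s\operatorname{vol}Z_{s'})^{1/2}}\le C\prod_j\min(\omega_j,\omega_j^{-1})^{1/2}\le C2^{-|s-s'|/2}. \tag{3.5}$$

Put $h_s=c_s(\operatorname{vol}Z_s)^{-1/q}1_{Z_s}$, and fix an integer $N\ge\max(q,2)$. Then $(\sum h_s)^q\le(\sum h_s^{q/N})^N$. Expand the right side. Bound the volume of $Z_{s^1}\cap\dots\cap Z_{s^N}$ by the geometric mean of the volumes of $Z_{s^l}\cap Z_{s^{l+1}}$, with $s^{N+1}=s^1$. By (3.5),

$$\int\Big(\sum h_s\Big)^q\le C\sum_{s^1,\dots,s^N}\ \prod_{l=1}^Nc_{s^l}^{q/N}2^{-|s^l-s^{l+1}|/(2N)}\le C\sum_sc_s^q.$$

The last step uses $\prod_lc_{s^l}^{q/N}\le N^{-1}\sum_lc_{s^l}^q$. Finally, $w_s(x)\le C\sum_{l\ge0}2^{-2dl}1_{Z_s}(2^{-l}x)$, and the $l$th dilation multiplies the norm by at most $2^{dl}$. □

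**Lemma 3.3.** *For each $s\in\mathcal T$ there is a smooth $g_s$ with $\int g_s=0$, $D^\beta g_s(0)=1$ and*

$$|D^\alpha g_s|\le C2^{(\alpha-\beta)\cdot s}1_{Z_s},\qquad\alpha\in A\cup\{0\}. \tag{3.6}$$

*It is the difference of two nonnegative smooth functions satisfying (3.6).*

**Proof.** Put $Q(y)=\prod_i(2^{-s_i}T_s^{-1}v_i\cdot y)^{\beta_i}=\sum_\nu Q_\nu y^\nu$. By (3.2), $Q$ stays in a compact set of nonzero homogeneous polynomials, so $Q(\nabla)Q=\sum\nu!\,Q_\nu^2\asymp1$. Take a smooth $\varphi$ supported in $[-\frac12,\frac12]^d$, equal to 1 near 0, and orthogonal to all polynomials of degree at most $\sum\beta_i$. Set

$$g_s(x)=2^{-\beta\cdot s}\,(Q\varphi)(T_s^{-1}x)\big/Q(\nabla)Q .$$

The chain rule gives the stated properties. For the last assertion, add and subtract $C2^{-\beta\cdot s}\Phi(T_s^{-1}x)$, where $\Phi\ge0$ is smooth, supported in $[-1,1]^d$ and equal to 1 on the support of $\varphi$. □

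**The exponents.** Define

$$b(s)=a(s)-\beta\cdot s-\rho(s)/t,\qquad\sigma(s)=\beta\cdot s+\rho(s)/2.$$

Omitting the index $s$ from (3.3) will cost a bias $O(2^{-b(s)})$, and including it a standard deviation $O(n^{-1/2}2^{\sigma(s)})$. Let

$$\kappa=\min\{b(s):s\in\mathcal T_+,\ \sigma(s)=1\}. \tag{3.7}$$

The set $\mathcal M$ of minimizers is a finite union of polytopes. Let $k$ be its dimension. If $\kappa>0$, put

$$\gamma=\frac\kappa{1+\kappa},\qquad\psi_\lambda(n)=n^{-\gamma/2}(\log n)^{k\{\gamma/2+\lambda(1-\gamma)\}}.$$

**Theorem 3.1.** *Consider $\mathcal F_R$, where either $R_0\le R<\infty$, or $R=\infty$ and $A$ is a lower set.*

(i) *If $\kappa\le0$, then $\mathcal R_n$ and $\mathcal U_n$ are bounded away from zero.*

(ii) *If $\kappa>0$ and $1<t<\infty$, then, with $\lambda=1-1/t$,*

$$\mathcal R_n\asymp\psi_\lambda(n)^2,\qquad\mathcal U_n\asymp\psi_\lambda(n/\log n).$$

*Derivatives of estimators (3.3) attain both upper bounds, and the bound on the uniform error also holds with probability one.*

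(iii) *If $\kappa>0$ and $t\in\{1,\infty\}$, the upper bounds hold with $\lambda=1$ and the lower bounds with $\lambda=0$.*

*In particular, for every $t$ and $\kappa>0$, we have $\mathcal R_n\asymp n^{-\gamma}$ if and only if $k=0$.*

**Proof.** For (i), take $0\neq s\in\mathcal T_+$ with $b(s)\le0$. By (3.6), $f_0+\varepsilon g_{us}\in\mathcal F_R$ for a fixed small $\varepsilon$ and all $u>0$. Since $\|g_{us}\|_2\to0$ as $u\to\infty$, the two-point bound applies.

Now let $\kappa>0$. Put $G=b+\sigma$ and $\Delta=(1-\gamma)(b-\kappa\sigma)$, so that

$$b=\gamma G+\Delta,\qquad\sigma=(1-\gamma)G-\Delta.$$

On $\mathcal T_+$ we have $\Delta\ge0$ and $\rho(s)\ge|s|$. On $\mathcal S_+$ we therefore have $\Delta\ge-C$ and $G(s)\ge b(s)\ge c|s|-C$.

*Counting the windows.* Split $\mathcal T_+$ into finitely many polyhedral cones on which $a$ and $\rho$ are linear. Write a point $s$ of one of them as a nonnegative combination of its generators. Dropping the generators with $\Delta>0$ moves $s$ by at most $C\Delta(s)$, into the cone over $\mathcal M$.

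It follows that, for $j,l\ge0$, a point $s\in\mathcal S_+$ with $j\le G(s)<j+1$ and $\Delta(s)\le l$ lies within $C(1+l)$ of $j(1-\gamma)\mathcal M$. There are at most $C(1+l)^m(1+j)^k$ such lattice points. Thus

$$\sum_{s\in\mathcal S_+,\ j\le G(s)<j+1}2^{-\Delta(s)}\le C(1+j)^k. \tag{3.8}$$

Only finitely many $s\in\mathcal S_+$ have $G(s)<0$.

*Bias.* We have $\|D^{\alpha'}f\|_t\le C$ whenever $0\ne\alpha'\le\alpha\in A$. For a lower set this is assumed. For $R<\infty$ it follows by repeated integration along the $v_i$, since $\|g\|_t\le C\|v_i\cdot\nabla g\|_t$ for $g$ supported in a fixed bounded set.

For $s\in\mathcal S_+$ with $a(s)>0$, take a multi-index attaining $a(s)$, and set to zero its entries where $s_i=0$. Call the result $\alpha(s)$. By Lemma 3.1,

$$D^\beta\phi_s*f=\mu_s*D^{\alpha(s)}f,\qquad|\mu_s|\le C2^{-b(s)}2^{\rho(s)/t'}w_s.$$

Hence $\|D^\beta\phi_s*f\|\le C2^{-b(s)}$. The finitely many $s$ with $a(s)=0$ are handled by $\|f\|_1=1$. So the series for $D^\beta f$ converges uniformly. The same argument with $\beta=0$, which only increases $b$, shows that $\|f\|\le C$.

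Take $S=\{s\in\mathcal S_+:G(s)\le u\}$ with $u$ large, and group the omitted terms by the finitely many values of $\alpha(s)$. If $t>1$, Hölder's inequality, Lemma 3.2 and (3.8) give

$$\|ED^\beta\hat f_S-D^\beta f\|\le C\Big(\sum_{G(s)>u}2^{-t'b(s)}\Big)^{1/t'}\le Cu^{k\lambda}2^{-\gamma u}, \tag{3.9}$$

with $\lambda=1/t'$. If $t=1$, the triangle inequality gives the last bound with $\lambda=1$.

*Random error.* Put $J=\sum_{s\in S}D^\beta\phi_s$ and $V=u^{k/2}2^{(1-\gamma)u}$. By (3.4), $|D^\beta\phi_s|\le C2^{\sigma(s)+\rho(s)/2}w_s$, and $\rho/2\le\sigma$ on $\mathcal S_+$. Lemma 3.2 and (3.8) yield

$$\|J\|_2\le CV,\qquad\|J\|\le CV^2.$$

The variance of $D^\beta\hat f_S(x)$ is thus at most $CV^2/n$. With

$$2^u=n^{1/2}(\log n)^{k(\lambda-1/2)}, \tag{3.10}$$

both $Vn^{-1/2}$ and (3.9) are $O(\psi_\lambda(n))$. This bounds $\mathcal R_n$.

For the uniform error, replace $n$ by $n/\log n$ in (3.10). Put $Y=D^\beta\hat f_S-ED^\beta\hat f_S$ and $q=\log n$. The spectrum of $Y$ lies in a ball of radius $n^C$, so Nikol'skii's inequality gives $\|Y\|\le Cn^{C/q}\|Y\|_q\le C\|Y\|_q$.

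Apply Theorem 2.3 at each $x$ and integrate, using $\|J^2*f\|_{q/2}\le C\|J\|_2^2$. Since $V\le n^{1/2-c}$ for large $n$,

$$(E\|Y\|^q)^{1/q}\le CV(q/n)^{1/2}+CqV^2/n\le C\psi_\lambda(n/\log n).$$

With (3.9), this bounds $\mathcal U_n$. By Markov's inequality, $\|Y\|$ exceeds eight times this bound with probability at most $n^{-2}$. The Borel–Cantelli lemma gives the almost sure statement.

*Lower bounds.* Now let $\lambda=1/t'$ if $t<\infty$ and $\lambda=0$ if $t=\infty$, and define $u$ by (3.10). Choose a $k$-dimensional polytope in $\mathcal M$ on which (3.1) holds with one basis $I$. Dilate it by $(1-\gamma)u$, and round the coordinates in $I$ to integers. This produces $N\asymp u^k$ distinct lattice points of $\mathcal T_+$, all with

$$b(s)=\gamma u+O(1),\qquad\sigma(s)=(1-\gamma)u+O(1).$$

Summing over these points, put

$$g=\varepsilon N^{\lambda-1}2^{-\gamma u}\sum_sg_s .$$

By (3.6) and Lemma 3.2, or the triangle inequality for the $L_\infty$ norm,

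$$\max_{\alpha\in A}\|D^\alpha g\|_t\le C\varepsilon,\qquad\|g\|_2\le C\varepsilon N^{\lambda-1/2}2^{-u}\le C\varepsilon n^{-1/2},\qquad\|g\|\to0.$$

So $f_0+g\in\mathcal F_R$ for small fixed $\varepsilon$ and large $n$. Since $D^\beta g(0)\asymp\psi_\lambda(n)$, the two-point bound gives the lower bound on $\mathcal R_n$.

For $\mathcal U_n$, again replace $n$ by $n/\log n$ in (3.10). Compare $f_0$ with $f_0+g(\cdot-U)$, where $U$ is uniform on $[-1,1]^d$. Let $U'$ be an independent copy of $U$, and put

$$W=n\Big|\int g(x-U)g(x-U')\,dx\Big|\Big/f_0(0).$$

Under $f_0$, the likelihood ratio of the mixture of sample distributions has second moment at most $Ee^W$. We have $W\le C\varepsilon^2\log n$. Also

$$EW\le Cn\|g\|_1^2\le Cn\|g\|_2^2\operatorname{vol}(\operatorname{supp}g)\le Cn^{-c},$$

with $c$ independent of $\varepsilon$, because each of the $N$ windows has volume at most $C2^{-cu}$. Hence $Ee^W\le1+n^{C\varepsilon^2}EW\to1$ for small $\varepsilon$. The total variation distance between the two hypotheses tends to zero, while $\|D^\beta g\|\ge c\psi_\lambda(n/\log n)$. This proves the last lower bound. □

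**Corollary 3.1.1.** *In Theorem 3.1 let the $v_i$ be the coordinate vectors, and let $\mathcal N=\operatorname{conv}A-[0,\infty)^d$. Then $\mathcal R_n\to0$ if and only if $\beta+t^{-1}\mathbf 1$ is interior to $\mathcal N$. In that case $\kappa$ is the value of $c$ at which*

$$z_c=\beta+t^{-1}\mathbf 1+c(\beta+\tfrac12\mathbf 1)$$

*leaves $\mathcal N$, and $d-1-k$ is the dimension of the smallest face of $\mathcal N$ containing $z_\kappa$.*

**Proof.** Here $\mathcal T_+=[0,\infty)^d$, on which $a$ is the support function of $\mathcal N$. Also $b(s)-c\sigma(s)=a(s)-z_c\cdot s$. So $\kappa\ge c$ exactly when $z_c\in\mathcal N$, and $\mathcal M$ is a section of the normal cone at $z_\kappa$. □

If $A$ consists of all multi-indices of order $r$, the corollary gives $\gamma=\gamma_0$ and $k=0$. If $A=\{(r,\dots,r)\}$ and $\beta=0$, it gives $\kappa=2(r-1/t)$ and $k=d-1$.

**Remark 3.1.1.** In the corollary let $t=\infty$, and suppose that each $\alpha\in A\setminus\{\beta\}$ agrees with $\beta$ in at most one coordinate. This is always so when $d=2$. Then the lower bounds also hold with $\lambda=1$, so the orders are exact.

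To see this, take $g_s(x)=\prod_i2^{-\beta_is_i}\varphi_i(2^{s_i}x_i)$, where $\varphi_i\in C_c^\infty(-1,1)$ has integral zero and equals $y^{\beta_i}/\beta_i!$ near 0. If $\alpha_i\ne\beta_i$, then $\sum_j|\varphi_i^{(\alpha_i)}(2^jy)|\le C$. Among our $N$ points, any $d-1$ coordinates determine the remaining one up to $O(1)$. Hence $\|\sum_sD^\alpha g_s\|\le C2^{\gamma u}$, without the factor $N$. For $\alpha=\beta$ the trivial bound $CN$ suffices.

**No condition on the support.** When $R=\infty$ and $A$ is arbitrary, windows may be very long, and a density cannot be large on all of a long window. Put

$$H(s)=\min\{\rho(s),\ \rho(s)/t-a(s)\},\qquad M(s)=\max\{H(s'):s'\in\mathcal T,\ s'\le s\}.$$

Roughly, $2^{H(s)}$ is the greatest admissible height of a bump on $Z_s$, and $2^{M(s)}$ is the greatest mean of $f$ over $Z_s$. The maximum exists because (3.1) gives

$$H(s')\le\rho(s')\le(d+1)|s|-|s'|,\qquad s'\in\mathcal T,\ s'\le s. \tag{3.11}$$

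Define

$$b_*(s)=-H(s)-\beta\cdot s,\qquad\sigma_*(s)=\beta\cdot s+\tfrac12\{\rho(s)+M(s)\}.$$

**Theorem 3.2.** *Consider $\mathcal F_\infty$, with $A$ arbitrary.*

(i) *Suppose that $b_*>0$ on $\mathcal T\setminus\{0\}$. Put $\kappa_*=\min\{b_*(s):s\in\mathcal T,\ \sigma_*(s)\ge1\}$ and $\gamma_*=\kappa_*/(1+\kappa_*)$. Then $\gamma_*>0$ and*

$$cn^{-\gamma_*}\le\mathcal R_n\le Cn^{-\gamma_*}(\log n)^C.$$

(ii) *Suppose that $b_*(s)\le0$ for some $s\in\mathcal T\setminus\{0\}$, with strict inequality if $t\in\{1,\infty\}$. Then $\mathcal R_n=\infty$ for every $n$.*

**Proof.** (i) On $\mathcal T$ we have $b_*(s)\ge c|s|$ and $\sigma_*(s)\le C|s|$, and $\sigma_*(\mathbf 1)>0$. Together with (3.11), these facts show that $\kappa_*$ is positive and attained. By homogeneity, $\kappa_*\sigma_*\le b_*$ on $\mathcal T$.

Use the full partition. Lemma 3.1, applied with $\alpha=0$ and with $\alpha\in A$, gives

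$$\|\phi_s*f\|\le C2^{H(s)},\qquad\|D^\beta\phi_s*f\|\le C2^{-b_*(s)}.$$

Let $\Psi\ge1_{[-1,1]^d}$ be a Schwartz function with compact spectrum, and put $\Psi_s=\Psi\circ T_s^{-1}$. By (3.2), $\Psi_s*\phi_{s'}=0$ unless $s'\le s+C\mathbf 1$. Therefore

$$\int_{x+Z_s}f\le\Psi_s*f(x)\le C2^{-\rho(s)}\sum_{s'\in\mathcal S,\ s'\le s+C\mathbf 1}2^{H(s')}\le C(1+|s|)^m2^{M(\bar s)-\rho(s)}.$$

In the last step, each term is at most $C2^{M(\bar s)}$. The terms with $|s'|>C'(1+|s|)$ have sum at most $C2^{M(\bar s)}$, by (3.11) and $M(\bar s)\ge H(\bar s)\ge-C|\bar s|$.

Tile $\mathbb R^d$ by translates of $Z_s$ and use (3.4). This gives

$$E\{D^\beta\phi_s(x-X_1)\}^2\le C(1+|s|)^m2^{2\sigma_*(\bar s)}.$$

Take $2^u=n^{1/2}$ and $S=\{s\in\mathcal S:b_*(s)\le\gamma_*u\}$. The bias is at most $Cu^m2^{-\gamma_*u}$. The set $S$ has $O(u^m)$ points, each with $|s|\le Cu$ and $\sigma_*(\bar s)\le(1-\gamma_*)u+C$. Adding their standard deviations proves the upper bound.

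For the lower bound, rescale a minimizer $s$ so that $b_*(s)=\gamma_*u$ and $\sigma_*(s)=(1-\gamma_*)u$. Let $s'\le s$ attain $M(s)$. By (3.2), $Z_s\subset CZ_{s'}$. Take $0\le\Phi\in C_c^\infty$ equal to 1 on $[-C,C]^d$, and put

$$f_1=(1-\pi)f_0+\varepsilon2^{H(s')}\Phi\circ T_{s'}^{-1},\qquad f_2=f_1+\varepsilon^22^{-b_*(s)}g_s,$$

where $\pi\le C\varepsilon$ is the mass of the bump added in $f_1$. Since $H(s)\le H(s')$, both functions belong to $\mathcal F_\infty$ for small $\varepsilon$. Moreover,

$$\int(f_2-f_1)^2/f_1\le C2^{2H(s)-\rho(s)-M(s)}=C/n.$$

Their derivatives $D^\beta$ differ at 0 by $\varepsilon^2n^{-\gamma_*/2}$, so the two-point bound applies.

(ii) It suffices to find nonnegative $g\in C_c^\infty$ with

$$\|g\|_1\le C,\qquad|D^\beta g(0)|\ge\tfrac12,\qquad\max_{\alpha\in A}\|D^\alpha g\|_t\ \text{ arbitrarily small}. \tag{3.12}$$

Indeed, fix a small $h$ and then such a $g$. Adding a suitable multiple of $f_0$ to $(2C)^{-1}h^{-d}g(\cdot/h)$ gives $f\in\mathcal F_\infty$ with $|D^\beta f(0)|$ as large as we please. The two-point bound for $f_0$ and $f_0+(f-f_0)/(2n)$ then gives $\mathcal R_n=\infty$.

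The norms $\|g_s\|_1$ and $\|D^\alpha g_s\|_t$ are at most $C2^{b_*(s)}$. If $b_*(s)<0$, one of the two nonnegative parts of $g_{us}$ in Lemma 3.3 satisfies (3.12) for large $u$. If $b_*(s)=0$ and $1<t<\infty$, average the functions of Lemma 3.3 over $N$ lattice points of $\mathcal T$ within bounded distance of the ray through $s$. By Lemma 3.2, the $L_t$ norms for both averaged nonnegative parts are $O(N^{1/t-1})$. One of these parts satisfies (3.12). □

**Remark 3.2.1.** The two theorems can give different positive exponents. Take ordinary partial derivatives with $d=2$, $t=\infty$, $\beta=0$ and $A=\{(1,0),(2,4)\}$. For bounded support, $\mathcal R_n\asymp n^{-4/5}$. On the whole plane Theorem 3.2(i) applies, and the pair $s=(8,-2)$, $s'=(1,-2)$ shows that $\gamma_*\le16/21<4/5$.

## 4. Rates under a bound on a single operator

Let $P$ be a nonzero real homogeneous polynomial of degree $r>p+d/t$. Let $\mathcal F(P)$ consist of all densities on $\mathbb R^d$ with $\|P(\nabla)f\|_t\le L$. Nothing else is assumed, not even that $f$ is bounded.

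Say that $P$ *suffices for order $p$* if $\mathcal R_n=O(n^{-\gamma_0})$ over $\mathcal F(P)$ for every partial derivative of order $p$. By Corollary 3.1.1, no faster rate is possible even when all derivatives of order $r$ are bounded in $L_t$.

**Lemma 4.1.** *The following are equivalent.*

(a) *$P$ suffices for order $p$.*

(b) *The same rate holds over the members of $\mathcal F(P)$ supported in a fixed, sufficiently large cube.*

(c) *For every partial derivative $\partial^\nu$ of order $p$ and every $g\in C_c^\infty$,*

$$\|\partial^\nu g\|\le C\|g\|_2^{\gamma_0}\|P(\nabla)g\|_t^{1-\gamma_0}. \tag{4.1}$$

*When they hold, the rate is attained, for a fixed $K\in L_2$ and $h=n^{-1/(2r-2d/t+d)}$, by*

$$\frac1{nh^{d+p}}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big). \tag{4.2}$$

**Proof.** Clearly (a) implies (b). Assume (b). Let $f_0$ be a smooth density supported in the cube, constant and positive near 0, with $\|P(\nabla)f_0\|_t\le L/2$. Given $g\ne0$, choose $g_n=c_ng(\cdot/h_n)$ with $\|g_n\|_2=n^{-1/2}$ and $\|P(\nabla)g_n\|_t=L/4$. Then $c_n\to0$ and $h_n\to0$.

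For large $n$, the two-point bound for $f_0$ and $(1-\int g_n)f_0+g_n$ gives

$$c_nh_n^{-p}\,|\partial^\nu g(0)+o(1)|\le Cn^{-\gamma_0/2},$$

with $C$ independent of $g$. Since $c_nh_n^{-p}=(c_nh_n^{d/2})^{\gamma_0}(c_nh_n^{d/t-r})^{1-\gamma_0}$, this proves (4.1) at the origin. Translation gives (c).

Assume (c), and let $f_\varepsilon$ be a mollification of $f\in\mathcal F(P)$. Its derivatives are integrable and vanish at infinity, so (4.1) extends to it by smooth truncation. Combine (4.1) with $\|f_\varepsilon\|_2^2\le\|f_\varepsilon\|$ and the elementary bound $\|g\|\le C(\|g\|_1+\max_\nu\|\partial^\nu g\|)$. We get $\|f_\varepsilon\|\le C(1+\|f_\varepsilon\|^{\gamma_0/2})$, and hence $\|f\|\le C$. Applying (4.1) to $f_\varepsilon-f_{\varepsilon'}$ now shows that $\partial^\nu f_\varepsilon$ converges uniformly.

The functional $(g,P(\nabla)g)\mapsto\partial^\nu g(0)$ is bounded on a subspace of $L_2\times L_t$. By the Hahn–Banach theorem there is $K\in L_2$ with

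$$\Big|\partial^\nu g(0)-\int Kg\Big|\le C\|P(\nabla)g\|_t.$$

This passes to $g=f(x+h\,\cdot)$ by the same approximations. So (4.2) has bias $O(h^{r-p-d/t})$ and variance $O(n^{-1}h^{-d-2p})$, which gives (a). □

Both of the next two criteria involve the number

$$\theta=\frac1t+\frac{r-p-d/t}{d+2p},$$

which equals $r/d$ when $p=0$.

**Theorem 4.1.** *Let $P(\nabla)=\prod_{i=1}^r(v_i\cdot\nabla)$, with $1\le t\le\infty$ and $r>p+d/t$. For a subspace $E$, let $r_E$ be the number of $i\le r$ with $v_i\in E$. Then $P$ suffices for order $p$ if and only if*

$$r_E<\theta\dim E\qquad\text{for every subspace } E\ne\{0\},\ \mathbb R^d. \tag{4.3}$$

*If $p=0$, $t>1$ and (4.3) fails, then $\mathcal R_n=\infty$ over $\mathcal F(P)$ for every $n$.*

**Proof.** Append the coordinate vectors to $v_1,\dots,v_r$. Let $A$ consist of the multi-index of $P(\nabla)$, and let $D^\beta$ be a partial derivative of order $p$. For a proper subspace $E$ spanned by vectors of the list, put $s^E_i=1$ if $v_i\notin E$, and $s_i^E=0$ otherwise.

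Ordering the free coordinates in (3.1) shows that $\mathcal T_+$ is the union of the cones generated by the $s^E$ along chains of such subspaces. On each cone $b$ and $\sigma$ are linear, and $\rho(s^E)=d-\dim E$.

Put $\kappa_0=2(\theta-1/t)=\gamma_0/(1-\gamma_0)$, so that $r=(1+\kappa_0)p+\theta d$. If $p_E$ of the $p$ differentiations in $D^\beta$ are along $E$, then

$$b(s^E)-\kappa_0\sigma(s^E)=\theta\dim E-r_E+(1+\kappa_0)p_E. \tag{4.4}$$

This vanishes for $E=\{0\}$. Under (4.3) it is positive for every other $E$. Then $\kappa=\kappa_0$ and $k=0$, so $P$ suffices by Theorem 3.1 and Lemma 4.1.

Suppose that (4.3) fails at $E$. We may replace $E$ by the span of the $v_i$, $i\le r$, that it contains. Let $D^\beta$ be the $p$th derivative along a coordinate vector outside $E$. Then (4.4) is at most zero. Either $\kappa<\kappa_0$, or $\kappa=\kappa_0$ and $\mathcal M$ contains a segment joining multiples of $s^{\{0\}}$ and $s^E$. In both cases Theorem 3.1 gives $n^{\gamma_0}\mathcal R_n\to\infty$.

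Finally, let $p=0$, $t>1$, $l=\dim E$ and $r_E\ge rl/d$. Write $x=(y,z)\in E\times E^\perp$, and put

$$g_j(y,z)=\eta\big(4^{-j(d-l)}|y|_2\big)\,\eta\big(4^{jl}|z|_2\big),\qquad j\ge1,$$

where $|\cdot|_2$ is Euclidean length. The integral of $g_j$ and the volume of its support do not depend on $j$. Also $|P(\nabla)g_j|\le C4^{j(lr-dr_E)}\le C$.

At least one differentiation is along $E$, so the functions $P(\nabla)g_j$ are supported on disjoint shells in $y$. Hence $g=N^{-1}\sum_{j\le N}g_j$ has $g(0)=1$ and $\|P(\nabla)g\|_t\le CN^{1/t-1}$. It satisfies (3.12). □

**Corollary 4.1.1.** *In Theorem 4.1 let $d\ge2$, and let every set of at most $d$ of the directions be linearly independent. Then $P$ suffices for order $p$ if and only if $\theta>1$. This means $r>d$ when $p=0$, and $r>d+3p$ when $t=\infty$.*

**Proof.** For proper $E$ we have $r_E\le\dim E$, with equality when $E$ is the line through $v_1$. □

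This gives the rate $n^{-3/4}$ for (1.1). The claim there about $\partial_2f$ follows from Theorem 3.2(ii) with $s=(-3,2,2)$.

For $p=0$, condition (4.3) is known in other settings. It governs the existence of Tyler's scatter estimator (Kent and Tyler (1988)), and it is closely related to the finiteness of the volume of $\{|P|\le1\}$ (see Thunder (2001)).

The zero set of a product of linear forms is flat. A curved zero set raises the threshold when $t>2$ and $d>2$.

**Theorem 4.2.** *Let $d\ge2$, $2\le t\le\infty$ and $r>p+d/t$. Suppose that the cone $\Gamma=\{\xi\ne0:P(\xi)=0\}$ is nonempty, that $\nabla P\ne0$ on $\Gamma$, and that $\Gamma$ has $d-2$ nonzero principal curvatures at some point. Then $P$ suffices for order $p$ if and only if*

$$\theta>\tau:=1+(d-2)\Big(\frac12-\frac1t\Big).$$

**Proof.** *Sufficiency.* Fix $h_1\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $h_2\in C_c^\infty(\mathbb R)$. For $0<\delta\le C$, let $\mu_\delta$ have Fourier transform $h_1(\xi)h_2(P(\xi)/\delta)$. Plancherel's theorem gives $\|\mu_\delta\|_2\le C\delta^{1/2}$.

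For the $L_1$ norm we may assume that $\delta$ is small, and we use an angular decomposition as in Seeger, Sogge and Stein (1991). Take a smooth partition of the sphere into caps of diameter of order $\delta^{1/2}$, extended homogeneously with degree zero. Only $O(\delta^{-(d-2)/2})$ caps meet the support of the transform.

Each such cap is within $C\delta^{1/2}$ of a unit vector $\xi^0\in\Gamma$. Choose orthonormal coordinates $(\xi_1,\xi',\xi_d)$ with first axis along $\xi^0$ and last axis along $\nabla P(\xi^0)$. Then $P$ equals $c_0\xi_1^{r-1}\xi_d$, with $c_0\asymp1$, plus terms of degree at least two in $(\xi',\xi_d)$.

Substitute $\xi=(\zeta_1,\delta^{1/2}\zeta',\delta\zeta_d)$. Then $P/\delta$ becomes a polynomial with bounded coefficients, and the piece of the transform has uniformly bounded support and derivatives. Its inverse transform thus has $L_1$ norm at most $C$. So $\|\mu_\delta\|_1\le C\delta^{-(d-2)/2}$, and Hölder's inequality gives

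$$\|\mu_\delta\|_{t'}\le C\delta^{1-\tau+1/t}.$$

For $\Lambda=2^j$, let $g^{[\Lambda]}$ be obtained from $g$ by the Fourier multiplier $\eta_j(|\xi|_2)$. First take $\Lambda=1$ and $\delta\le1$, and insert

$$1=\eta(P/\delta)+\sum_{l\ge1}\eta_l(P/\delta).$$

Use the $L_2$ bound for the first term. In the $l$th term, divide and multiply by $P$, and use the $L_{t'}$ bound with $2^l\delta$ in place of $\delta$. Summing over $l$ and dilating, we obtain

$$\|\partial^\nu g^{[\Lambda]}\|\le C(\Lambda^{d+2p}\delta)^{1/2}\|g\|_2+C\Lambda^{-(d+2p)(\theta-1/t)}\delta^{-(\tau-1/t)}\|P(\nabla)g\|_t.$$

If $\theta>\tau$, take $\delta=\Lambda^{-(d+2p)(1+\varepsilon)}$ with $\varepsilon$ small. Both coefficients are then summable over $j\ge1$, and the remaining low frequencies contribute at most $C\|g\|_2$. Hence $\|\partial^\nu g\|\le C(\|g\|_2+\|P(\nabla)g\|_t)$. Optimizing over dilations of $g$ gives (4.1).

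*Necessity.* Choose a small piece of $\Gamma$ on which $d-2$ curvatures are nonzero and some coordinate $\xi_j$ has constant nonzero sign. Let $F$ be the Fourier transform of a smooth compactly supported probability density on this piece. Then $P(\nabla)F=0$ and $\partial_j^pF(0)\ne0$.

By Theorem 2.4, $F$ and each of its derivatives are $O(|x|^{-(d-2)/2})$. Writing the piece as a graph and applying Plancherel's theorem in $d-1$ variables shows that their $L_2$ norms over $|x|\le N$ are $O(N^{1/2})$.

Put $F_N(x)=F(x)\eta(|x|_2/N)$. In every surviving term of $P(\nabla)F_N$, a derivative falls on the cutoff. So this function has $L_2$ norm $O(N^{-1/2})$ and supremum $O(N^{-d/2})$, and its $L_t$ norm is $O(N^{1/t-\tau})$.

Let $\Lambda=N^{1/(d+2p)}$ and $g_N=\Lambda^{-p}F_N(\Lambda\,\cdot)$. Then

$$\partial_j^pg_N(0)=\partial_j^pF(0),\qquad\|g_N\|_2\le C,\qquad\|P(\nabla)g_N\|_t\le CN^{\theta-\tau}.$$

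The integral of $|g_N|^2$ over a fixed ball is $O(\Lambda^{1-d-2p})$, so $g_N\to0$ weakly in $L_2$. By Mazur's lemma, some convex combinations of the $g_N$ tend to zero in norm. If $\theta\le\tau$, their real or imaginary parts contradict (4.1). □

**Corollary 4.2.1.** *Let $d\ge2$, $t=\infty$, and let $r\ge3$ be odd. Then $\partial_1^r+\dots+\partial_d^r$ suffices for order $0$ if and only if $r>d^2/2$.*

**Proof.** The gradient of $\sum\xi_i^r$ vanishes only at 0. At a zero with no vanishing coordinate the Hessian is nonsingular, so its restriction to the tangent hyperplane has rank at least $d-2$. Here $\theta=r/d$ and $\tau=d/2$. □

## 5. Concluding remarks

Singh questioned whether a derivative is best estimated by differentiating an estimator of the density. In Theorem 3.1 the retained windows are selected by $G=a+(1/2-1/t)\rho$, which does not involve $\beta$. So in that setting the derivatives of one estimator attain the optimal power of $n$ for every estimable derivative. When $t=2$, the level (3.10) is also free of $\beta$, and they attain the exact order of the MSE.

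Three points remain open. The first is the exact logarithmic factor in Theorem 3.1 when $t\in\{1,\infty\}$ and $k>0$, beyond Remark 3.1.1. The second is the logarithmic factor in Theorem 3.2. The third is the case of Theorem 3.2 in which $t\in\{1,\infty\}$ and $b_*$ is nonnegative with a nontrivial zero. Our estimators also require the operators and $t$ to be known; adaptation is not treated here.
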